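# How Predictable Can No-Regret Caching Be? Regret, Variance and Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A no-regret caching policy must randomize, so two runs on the same trace incur different numbers of misses. We determine how small this variability can be. Consider $T$ requests, each observed with probability $p$, and a cache of size $C$ that may change after any batch of $B$ requests containing an observation. For regret budgets $R$ ranging from order $\sqrt{(B+1/p)CT}$ to order $T$, the smallest worst-case standard deviation of the number of misses is
$$\Theta\left(\frac{BT}{R}+\sqrt{\frac{(1-p)T}{p}}\right).$$
Under full observation, the fluctuations of a no-regret policy can therefore grow arbitrarily slowly with $T$. Hiding any fixed fraction of the requests forces fluctuations of order $\sqrt T$. The upper bound comes from a policy that steers its hit count towards a target determined by the observed requests. Allowing updates after unobserved batches gains at most a logarithmic factor.

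**Index Terms.** Caching, online learning, variance, partial observation.

## I. Introduction

Online learning provides caching policies that perform almost as well as the best static cache on every request sequence [2]–[4]. Their guarantee concerns the *regret*, the expected number of additional misses. When whole files are stored, this expectation cannot be removed: a deterministic policy can be made to miss every request, as Cover observed for binary prediction [5].

An operator, however, sees a single run. Ben Mazziane, Faticanti, Alouf and Neglia [1] give a setting where the distinction matters. Their NFPL policy observes each request with probability $p$ and updates the cache in batches. Its three variants, S-NFPL, D-NFPL and L-NFPL, differ only in how the noise is correlated over time, so they have the same expected cost on every trace. Simulations in [1] nevertheless show different variances, which that paper discusses informally.

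This suggests a question about all policies. *Given a regret budget, a batch size and an observation rate, how nearly deterministic can the number of misses be?* A no-regret policy must be unpredictable on a constant fraction of the requests of some traces. One might therefore expect fluctuations of order $\sqrt T$ to be unavoidable. We show that this is false under full observation and true under partial observation.

### A. Contributions

*We determine the optimal trade-off among regret, standard deviation, batch size and observation probability, up to absolute constants, over all policies that follow the update schedule of NFPL (Theorem 5).*

The upper bound is attained by a new policy, PACE (Theorem 1). For $p=B=1$, it combines the optimal regret $O(\sqrt{CT})$ with standard deviation $O(\sqrt{T/C})$. With another tuning and fixed $C$, it has regret $O(T/\ln T)$ and standard deviation $O(\ln T)$ on every trace.

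Two lower bounds match these guarantees. The product of regret and standard deviation is $\Omega(BT)$ (Theorem 2), and partial observation imposes a variance of $\Omega((1-p)T/p)$ on every no-regret policy (Theorem 3). Theorem 4 extends the second bound to arbitrary update schedules, with a logarithmic loss.

We also compute the worst-case standard deviations of the three NFPL variants on two files. They are of order $T^{1/2}$, $T^{3/4}$ and $T$.

### B. Road map

Section II defines the problem and Section III reviews earlier work. Section IV presents PACE and the trade-off. Section V evaluates NFPL, and Section VI concludes. The supplementary material contains the full proofs of Theorems 1–4.

## II. Problem Formulation

We use the Bernoulli Partial Observability model of [1]. The catalog is $[N]=\{1,\dots,N\}$, and the cache holds exactly $C$ files, with $N\ge 2C$. A trace $\mathbf f\in[N]^T$ is fixed in advance. Request $t$ is observed when $\delta_t=1$, where the $\delta_t$ are i.i.d. Bernoulli variables of mean $p\in(0,1]$. The cache $S_t$ that serves request $t$ is a function of a private random seed and of $(\delta_s,\delta_sf_s)_{s<t}$.

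Let $H_t=\sum_{s\le t}\mathbb 1(f_s\in S_s)$ count the hits, observed or not, and let $H=H_T$. Let $H^*$ be the number of hits of the best static cache. The number of misses is $T-H$, so our two metrics are
$$\mathcal R_T(\mathcal A)=\max_{\mathbf f}\,(H^*-\mathbb E H),\qquad \sigma_T(\mathcal A)=\max_{\mathbf f}\sqrt{\operatorname{Var}H}.$$
Means and variances are taken over the seed and the $\delta_t$.

Time is divided into batches of $B$ requests, where $B$ divides $T$. A policy is **batched** if its cache is constant within each batch. It is **event-driven** if it is batched and leaves the cache unchanged after a batch with no observed request. The two notions coincide when $p=1$. All NFPL variants are event-driven. So are LRU and LFU run on the observed requests, with $B=1$.

We write $\bar B=B+1/p$. For a nonnegative vector $\mathbf r$, we set $|\mathbf r|=\sum_f r_f$ and $\mathbf r(S)=\sum_{f\in S}r_f$. Numerical constants are not optimized.

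## III. Background and Related Work

### A. No-regret caching

For $p=B=1$, the optimal regret is $\Theta(\sqrt{CT})$ [1]–[3], and batching gives $O(\sqrt{BCT})$ [4]. NFPL builds on Follow-the-Perturbed-Leader [6] and has regret $O(\sqrt{BCT}/p)$ [1, Thm. 2]. Our regret bound has the better dependence $1/\sqrt p$, which is familiar from label-efficient prediction [7].

### B. Fluctuations in online learning

**Concentration.** Under full information, drawing each action independently gives deviations of order $\sqrt T$; see [8, Sec. 4.3]. The closest work to ours is that of Altschuler and Talwar [9]. They show that a perturbed leader can have large upper tails, and they obtain regret of order $\sqrt T$ with high probability using few switches. These results do not address whether the cost can concentrate on a smaller scale.

**Bandits and other notions of variance.** Pogodin and Lattimore [10] prove quadratic variance for a class of adversarial bandit algorithms. For stochastic bandits, Chen and Lu [11] prove a product lower bound for regret and the variability of the numbers of pulls. The regret–variance trade-off of [12] concerns the spread of the experts' predictions, which is a different quantity.

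We know of no earlier version of our trade-off, even for binary prediction ($N=2$, $C=B=p=1$).

**Borrowed ideas.** PACE mixes a learner with a fixed action and never falls far behind that action, an idea from [13], [14]. Its learner is the regularized leader with Madow's sampling [16]. We bound its lag by Kingman's argument for queues [15]. The logarithm in Theorem 4 is that of triangular truncation [18].

## IV. The PACE Caching Policy

### A. Policy description

Fix $\varepsilon\in(0,1]$ and any default cache $S^\circ$. Set $L=\lceil 6pB\rceil$ and $\theta=\varepsilon/(6L)$. With $\mathcal X=\{\mathbf x\in[0,1]^N:|\mathbf x|=C\}$, define
$$\Phi(\mathbf n)=\max_{\mathbf x\in\mathcal X}\Big\{\langle \mathbf n,\mathbf x\rangle-\frac{\|\mathbf x\|_2^2}{2\theta}\Big\},\qquad Q(\mathbf n)=\Phi(\mathbf n)-\Phi(\mathbf 0)-\varepsilon|\mathbf n|.$$
The maximizer $\mathbf x(\mathbf n)$ is the Euclidean projection of $\theta\mathbf n$ onto $\mathcal X$. Madow's method draws a set of exactly $C$ files with inclusion probabilities $\mathbf x(\mathbf n)$.

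A batch is *accepted* if between $1$ and $L$ of its requests are observed. PACE ignores all other batches.

> **Algorithm 1: PACE**
>
> Initialize $\mathbf n=\mathbf 0$, $\hat H=U=0$ and $S=S^\circ$. After each accepted batch, with vector of observed counts $\mathbf r$:
>
> 1. Set $\hat H\leftarrow\hat H+\mathbf r(S)$ and $\mathbf n\leftarrow\mathbf n+\mathbf r$.
> 2. Set $U\leftarrow\max\{Q(\mathbf n),\ U+\mathbf r(S^\circ)\}$.
> 3. With probability $\pi=e^{-\theta(U-Q(\mathbf n))}$, draw a fresh set $\tilde S$ with inclusion probabilities $\mathbf x(\mathbf n)$. Otherwise let $\tilde S=S^\circ$.
> 4. If $\hat H<U$, set $S\leftarrow\tilde S$. Otherwise set $S\leftarrow S^\circ$.

The target $U$ does not depend on the seed. Runs that have reached it all hold the default cache, so they cannot drift apart. Only runs that lag behind it gamble.

PACE is event-driven. The projection can be computed by sorting, so the amortized time is $O(1+N\ln N/B)$, as for D-NFPL.

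### B. Regret and variance guarantees

> **Theorem 1.** For every $\varepsilon\in(0,1]$,
> $$\mathcal R_T(\mathrm{PACE})\le\varepsilon T+\frac{132\,C\bar B}{\varepsilon},\qquad \sigma_T(\mathrm{PACE})\le\frac{110\,\bar B}{\varepsilon}+5\sqrt{\frac{(1-p)T}{p}}.$$
> If $p=1$, the final target $U$ is a deterministic function of the trace, and $\Pr\big(|H-U|>36B(2+y)/\varepsilon\big)\le e^{-y}$ for all $y\ge0$.

**Difficulty in proving Theorem 1.** A lucky run cannot discard its surplus at will. Against uniformly random requests, all caches have the same expected hit rate, so no action reduces the variance on average. The policy must almost stop randomizing on such traces, and resume as soon as this is exploited.

*Sketch of the proof.* The target grows at least as fast as the hits of $S^\circ$, so no run gets far ahead of it. The allowance $\varepsilon|\mathbf n|$ lets lagging runs catch up. The exponential form of $\pi$ makes the losses from not gambling telescope, and the lag then behaves like a stable queue. The full proof is in Section VII-A.

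### C. Lower bounds

In this section, $\sigma=\sigma_T(\mathcal A)$ and $\mathcal R_T(\mathcal A)\le R$.

> **Theorem 2.** Every batched policy satisfies $(R+\sigma/4)(2\sigma+B)\ge BT/512$. In particular, $\sigma\ge BT/(2560R)$ when $\sqrt{BT}\le R\le T/1280$.

> **Theorem 3.** If $R\le T/32$ and $T\ge4/p$, every event-driven policy satisfies
> $$\sigma\ge\frac1{100}\sqrt{\frac{(1-p)T}{p}}.$$
> When $pB\ge1/64$, this holds for every batched policy.

> **Theorem 4.** Let $\sqrt{CT/p}\le R\le T/1280$ and $m=\lceil2^{15}pR^2/(CT)\rceil$. Every policy, whatever its update schedule, satisfies
> $$\sigma\ge\frac1{2000\ln(2m)}\sqrt{\frac{(1-p)T}{p}}.$$

*Sketch of the proofs.* For Theorem 2, some request always either lowers the expected hit rate or widens the distribution of the hit count. For Theorem 3, a hidden request affects its own outcome but no later decision, so it cannot be compensated. For Theorem 4, small variance forces the vector of caching decisions to be nearly a gradient with respect to the request distribution. A gradient has a symmetric Jacobian, whereas causality makes the Jacobian triangular, which leaves little room for learning. The full proofs are in Sections VII-B to VII-D.

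### D. Trade-off between the regret and the variance

> **Theorem 5.** Let $23\sqrt{\bar BCT}\le R\le T/1280$. Then, with absolute implied constants,
> $$\inf\{\sigma_T(\mathcal A):\ \mathcal A\text{ event-driven},\ \mathcal R_T(\mathcal A)\le R\}=\Theta\left(\frac{BT}R+\sqrt{\frac{(1-p)T}p}\right).$$

*Proof.* Theorems 2 and 3 give the lower bound. For the upper bound, take $\varepsilon=R/(2T)$ in Theorem 1. The regret is at most $R/2+264\,C\bar BT/R\le R$. Since $\bar B\le2B+(1-p)/p$ and $R\ge\sqrt{T/p}$, we have $\bar BT/R\le2BT/R+\sqrt{(1-p)T/p}$. ∎

**Full observation.** Fix $B$ and $C$, and let $p=1$. Sublinear regret is compatible with any bound on $\sigma_T$ that tends to infinity, by Theorem 1. It is incompatible with a constant bound, by Theorem 2.

**A few hidden requests suffice.** For $B=1$, the second term takes over once $1-p$ exceeds order $T/R^2$.

**Other update schedules.** Theorem 5 holds for all batched policies if $pB\ge1/64$, by Theorem 3, or if $R=O(\sqrt{CT/p})$, by Theorem 4. In the remaining cases it holds for them up to the factor $\ln(2m)$.

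## V. Analytical Evaluation of NFPL

Take $N=2$ and $C=B=p=1$, with no additional subsampling, and let $T=2\eta^2$ for an integer $\eta$. NFPL stores the file with the larger score. Let $n_f$ be the request count of file $f$, and let $\gamma_1,\gamma_2$ be independent and uniform on $[0,\eta]$.

- S-NFPL uses the score $n_f+\gamma_f$.
- D-NFPL uses the same score but redraws the noise at every step.
- L-NFPL rounds $n_f$ up to the grid $\gamma_f+\eta\mathbb Z$.

> **Proposition 1.** The values of $\sigma_T$ for D-NFPL, S-NFPL and L-NFPL are $\Theta(T^{1/2})$, $\Theta(T^{3/4})$ and $\Theta(T)$, respectively.

*Proof.* **D-NFPL.** Hits are independent, so the variance is at most $T/4$. On the trace $1,2,1,2,\dots$, each odd request is a hit with probability $1/2$, so the variance is at least $T/8$.

**S-NFPL.** On the same trace, $H=0$ if $0<\gamma_2-\gamma_1<1$, and $H=T/2$ otherwise. The variance is thus $\Theta(T^2/\eta)$. On any trace, each hit raises the nondecreasing quantity $\max_f(n_f+\gamma_f)$ by one, so $H\le H^*$. Hence $\operatorname{Var}H\le T\,\mathbb E(H^*-H)=O(T^{3/2})$ by [1, Thm. 2].

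**L-NFPL.** Repeat $\eta$ times a period made of $\eta$ requests for file 1 followed by $\eta$ requests for file 2. All periods have the same outcome. Almost surely, each has $\eta$ misses if $\gamma_1>\gamma_2$, and $\lceil\gamma_1\rceil+\lceil\gamma_2\rceil$ misses otherwise. The miss ratio therefore equals $1/2$ with probability at least $1/2$, and exceeds $3/4$ with probability tending to $1/16$. ∎

On the last trace, the best static cache has miss ratio $1/2$. The constant-time variant L-NFPL thus suffers linear regret with constant probability, although its expected regret has optimal order.

## VI. Conclusion

The variability of no-regret caching has two sources. The policy's own randomization can be corrected by feedback, at a price in regret. Unobserved requests create a floor that a larger regret budget does not remove. Two questions remain open: whether the trade-off can be attained in constant amortized time with few fetches, and whether the logarithm in Theorem 4 is necessary.

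## VII. Supplementary Material

### A. Proof of Theorem 1

The gradient of $\Phi$ is $\mathbf x(\cdot)$, which is $\theta$-Lipschitz. Hence, for $\mathbf r\ge0$,
$$0\le\Phi(\mathbf n+\mathbf r)-\Phi(\mathbf n)\le\min\big\{|\mathbf r|,\ \langle\mathbf x(\mathbf n),\mathbf r\rangle+\theta|\mathbf r|^2/2\big\}.\tag{1}$$
Since $\Phi(\mathbf 0)\le0$, every cache $S$ satisfies
$$Q(\mathbf n)\ge\mathbf n(S)-C/(2\theta)-\varepsilon|\mathbf n|.\tag{2}$$

**Lemma 1.** Conditionally on $(\delta_t)$, the final values satisfy $\Pr(\theta|U-\hat H|>7/6+y)\le e^{-y}$ for $y\ge0$. Consequently, $\big(\mathbb E(U-\hat H)^2\big)^{1/2}\le5/(2\theta)$.

*Proof.* Number the accepted batches $1,\dots,m$. A subscript $j$ denotes a value after batch $j$, with $Q_j=Q(\mathbf n_j)$ and $\pi_0=1$. Under the conditioning, $\mathbf r_j,\mathbf n_j,Q_j,U_j$ and $\pi_j$ are deterministic. The proposals $\tilde S_j$ are therefore independent. We add an unused proposal $\tilde S_0$, drawn by the same rule. Put
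$$z_j=\mathbf r_j(S^\circ),\quad u_j=Q_j-Q_{j-1}-z_j,\quad d_j=U_j-U_{j-1}-z_j,\quad v_j=\mathbf r_j(\tilde S_{j-1})-z_j.$$
The lag $g_j=U_j-\hat H_j$ satisfies $g_0=0$ and
$$g_j=g_{j-1}+d_j-\mathbb 1(g_{j-1}>0)\,v_j.$$

Fix $j$, and write $b=|\mathbf r_j|\le L$ and $a=u_j-(U_{j-1}-Q_{j-1})\le u_j$. By (1), $-2b\le u_j\le b$. Step 2 of the algorithm gives
$$d_j=\max(a,0)\in[0,L],\qquad \pi_j=\min(1,e^{\theta a}).$$
Since $|v_j|\le b$, induction shows that $g_j\ge-L$ for all $j$.

For the other direction, we use $e^s\le1+s+s^2$ for $s\le1$. First, $\theta d_j+\pi_j\le e^{\theta a}=\pi_{j-1}e^{\theta u_j}$, so
$$\theta d_j+\pi_j-\pi_{j-1}\le\pi_{j-1}(\theta u_j+4\theta^2b^2).$$
Second, $v_j=0$ unless a fresh set is drawn, so
$$\ln\mathbb Ee^{-\theta v_j}\le\pi_{j-1}\big(-\theta(\langle\mathbf x(\mathbf n_{j-1}),\mathbf r_j\rangle-z_j)+\theta^2b^2\big).$$
Let $\xi_j=\theta(d_j-v_j)+\pi_j-\pi_{j-1}$. Adding the two bounds and using (1) gives
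$$\ln\mathbb Ee^{\xi_j}\le\pi_{j-1}\,\theta b\,(5.5\,\theta b-\varepsilon)\le0.$$
The $\xi_j$ are independent. Thus $\exp(\xi_m+\xi_{m-1}+\dots+\xi_i)$ is a nonnegative supermartingale as $i$ decreases. By the maximal inequality, $\Xi=\max_{1\le i\le m+1}\sum_{j=i}^m\xi_j\ge 0$ satisfies $\Pr(\Xi>y)\le e^{-y}$.

Suppose that $g_m>0$, and let $k$ be the last index with $g_k\le0$. Then
$$\theta g_m\le\theta d_{k+1}+\theta\sum_{j=k+2}^m(d_j-v_j)\le\theta L+1+\Xi.$$
As $\theta L\le1/6$, we have $\theta|g_m|\le7/6+\Xi$ in all cases. Finally, $\mathbb E(7/6+\Xi)^2\le49/36+7/3+2<(5/2)^2$. ∎

Let $\rho_t=1$ if request $t$ is observed and its batch is accepted, and $\rho_t=0$ otherwise. All the $\rho_t$ have the same mean $p_*$. By Markov's inequality,
$$p_*=p\Pr(\mathrm{Bin}(B-1,p)<L)\ge5p/6.$$

**Lemma 2.** Let $J$ be a union of batches. Let $G$ be a function of $(\rho_t)_{t\in J}$ that changes by at most $1$ when one argument is flipped. Then $\operatorname{Var}G\le3p(1-p)|J|$.

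*Proof.* The Efron–Stein inequality [17] gives
$$\operatorname{Var}G\le p(1-p)\sum_{t\in J}\mathbb E\big(G|_{\delta_t=1}-G|_{\delta_t=0}\big)^2.$$
Flipping $\delta_t$ changes at most one argument, unless exactly $L$ other requests of its batch are observed. In that case it changes $L$ arguments. This event has probability at most $(epB/L)^L\le2^{-L}$, and $1+L^22^{-L}\le3$. ∎

We now decompose
$$p_*H=(p_*H-\hat H)+(\hat H-U)+U.\tag{3}$$
The first term equals $\sum_t(p_*-\rho_t)\mathbb 1(f_t\in S_t)$. The cache of a batch is fixed before its observations are drawn, so the contributions of the batches are martingale differences. By Lemma 2, applied conditionally to each batch, this term has mean zero and variance at most $3p(1-p)T$.

For the last term, unrolling Step 2 gives
$$U=\max_{0\le k\le T/B}\Big\{Q\Big(\sum_{t\le kB}\rho_t\mathbf e_{f_t}\Big)+\sum_{t>kB}\rho_t\mathbb 1(f_t\in S^\circ)\Big\},$$
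where $\mathbf e_f$ is the unit vector of file $f$. By (1), Lemma 2 applies, so $\operatorname{Var}U\le3p(1-p)T$. The triangle inequality in (3) and Lemma 1 yield
$$\sqrt{\operatorname{Var}H}\le\frac{2\sqrt{3p(1-p)T}}{p_*}+\frac5{2p_*\theta}.$$
Taking expectations in (3), and using $U\ge Q(\mathbf n)$ and (2), yields
$$H^*-\mathbb EH\le\varepsilon T+\frac{C+5}{2p_*\theta}.$$
Both bounds of the theorem follow from $1/(p_*\theta)\le44\bar B/\varepsilon$. When $p=1$, we have $\hat H=H$ and $1/\theta=36B/\varepsilon$, so Lemma 1 gives the tail bound. ∎

### B. Proof of Theorem 2

All our lower bounds use only the files in $[2C]$, so $H^*\ge T/2$.

**Lemma 3.** On every trace and at every time $t$, $\operatorname{Var}H_t\le\sigma^2$.

*Proof.* Fix the first $t$ requests. Since $|S_{t+1}|=C$, we have $\sum_{f\in[N]}\operatorname{Cov}(H_t,\mathbb 1(f\in S_{t+1}))=0$. Requesting a file with nonnegative covariance gives $\operatorname{Var}H_{t+1}\ge\operatorname{Var}H_t$. Repeat until time $T$. ∎

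We build a trace that requests a single file in each batch. Put $G_k=H_{kB}/B$, $D_k=G_k-\mathbb EG_k$, $s=\sigma/B$ and $K=2s+1$. The convex function $\psi(y)=\sqrt{K^2+y^2}-K$ satisfies $0\le\psi(y)\le|y|$ and $|\psi'|\le1$. On $[-K,K]$, it also satisfies $\psi''\ge1/(3K)$. Define
$$\Psi_k=\mathbb EG_k-\tfrac14\mathbb E\psi(D_k).$$

Suppose that $k$ batches have been chosen. Let $X_f$ indicate that $f$ is cached during the next batch, and set
$$x_f=\mathbb EX_f,\qquad W=1-\tfrac14\big(\psi'(D_k)-\mathbb E\psi'(D_k)\big),\qquad y_f=\mathbb E[WX_f].$$
If that batch requests $f$, then $D_{k+1}=D_k+X_f-x_f$. Taylor's formula gives
$$\Psi_{k+1}-\Psi_k\le y_f-\frac1{24K}\mathbb E\big[(X_f-x_f)^2\,\mathbb 1(|D_k|\le2s)\big].\tag{4}$$
We have $W\in[1/2,3/2]$ and $\mathbb EW=1$. The $y_f$ are therefore nonnegative and sum to $C$. Choose $f\in[2C]$ with $y_f\le1/2$.

- If $x_f<1/4$, the right side of (4) is at most $y_f\le3/8$.
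- If $x_f\ge1/4$, note that $1/2\le\mathbb E[W(1-X_f)]\le\frac32(1-x_f)$. Hence $x_f\le2/3$ and $|X_f-x_f|\ge1/4$. Lemma 3 and Chebyshev's inequality give $\Pr(|D_k|\le2s)\ge3/4$.

In both cases, $\Psi_{k+1}-\Psi_k\le1/2-1/(512K)$. Summing over the batches and using $\mathbb E\psi(D_{T/B})\le s$ gives
$$\mathbb EH\le\frac T2-\frac T{512K}+\frac\sigma4.$$
Since $\mathbb EH\ge T/2-R$, the first claim follows.

For the second claim, if $\sigma\ge R$ then $\sigma\ge BT/R$. Otherwise $2\sigma+B\ge BT/(640R)$, while $B\le BT/(1280R)$. ∎

### C. Proof of Theorem 3

Assume $p<1$, and let $w=\lceil1/(64p)\rceil\le1/p\le T/4$. We partition time into *segments*.

- If $B\ge w$, that is, $pB\ge1/64$, cut each batch into segments with lengths in $[w,2w-1]$.
- If $B<w$, let each segment consist of $\lceil w/B\rceil$ batches. The lengths lie in the same range, except that the last segment may be shorter.

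Let $\ell_i$ be the length of segment $i$, and let $A_i$ be the cache at its start. Under either hypothesis of the theorem, the cache can change within the segment only if one of its first $\ell_i-1$ requests is observed. This has probability at most $2p(w-1)\le1/32$.

Call a segment *hidden* if none of its requests is observed. This has probability at least $\kappa=\frac{31}{32}(1-p)$.

**The trace.** All requests of segment $i$ are for one file $F_i$. The $F_i$ are independent, with deterministic laws $P_i$ chosen inductively. Let $x_f=\Pr(f\in A_i)$, where the probability also averages over the earlier files. If some $f\in[2C]$ has $x_f\le3/8$, let $P_i$ be the point mass at $f$. Otherwise let $P_i$ be uniform on $[2C]$.

Let $T_1$ be the total length of the point-mass segments. Then
$$T/2-R\le\mathbb EH\le T/2-T_1/8+T/32,$$
so $T_1\le T/2$. Therefore
$$\sum_{i:\,P_i\text{ uniform}}\ell_i^2\ge w(T/2-w)\ge wT/4.\tag{5}$$

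Define $Y_i=\ell_i\big(\mathbb 1(F_i\in A_i)-P_i(A_i)\big)$. For a uniform segment, $P_i(A_i)\le1/2$ and $\mathbb EP_i(A_i)\ge3/8$. Moreover, $\operatorname{Var}(x_{F_i})\le\mathbb E(x_{F_i}-\frac38)^2\le\frac58\cdot\frac18$. Since $F_i$ is independent of $A_i$,
$$\mathbb E\operatorname{Var}(Y_i\mid F_i)=\ell_i^2\Big(\mathbb E\big[P_i(A_i)(1-P_i(A_i))\big]-\operatorname{Var}(x_{F_i})\Big)\ge\frac7{64}\ell_i^2.\tag{6}$$

**The variance.** Let $h=\mathbb E[H\mid(F_i)_i]$, so that $\mathbb E(H-h)^2\le\sigma^2$. We use the Hoeffding decomposition [17]. Every function of the independent variables $F_i$ is uniquely a sum of orthogonal components indexed by sets $J$. The component $J$ depends only on $(F_i)_{i\in J}$ and has mean zero in each of these variables.

Decompose $h$ in this way, and decompose $H$ for each fixed seed and each fixed $(\delta_t)$. Then
$$\sum_J\mathbb E(H_J-h_J)^2\le\sigma^2.\tag{7}$$
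If segment $i$ is hidden, no cache depends on $F_i$, so $\sum_{J\ni i}H_J=Y_i$. As $Y_i$ does not depend on later files, two facts follow for a hidden segment $i$:

- (a) $\sum_{J:\max J=i}H_J=Y_i$;
- (b) $H_J=0$ whenever $\min J=i$ and $|J|\ge2$.

Put $u_i=\sum_{J:\max J=i}h_J$. The event that segment $i$ is hidden is independent of $A_i$ and all the files, taken jointly. Applying (a) and (b) separately in (7) gives
$$\kappa\sum_i\mathbb E(Y_i-u_i)^2\le\sigma^2,\qquad \kappa\sum_i\mathbb E(u_i-h_{\{i\}})^2=\kappa\sum_{|J|\ge2}\mathbb Eh_J^2\le\sigma^2.$$
Hence $\sum_i\mathbb E(Y_i-h_{\{i\}})^2\le4\sigma^2/\kappa$. Since $h_{\{i\}}$ is a function of $F_i$, the $i$th term is at least $\mathbb E\operatorname{Var}(Y_i\mid F_i)$. By (5) and (6),
$$\sigma^2\ge\frac\kappa4\cdot\frac7{64}\cdot\frac{wT}4\ge\frac{(1-p)T}{10^4\,p}.\qquad∎$$

### D. Proof of Theorem 4

Assume $p<1$. The hypotheses give $2\le m\le T$. Split time into $m$ consecutive blocks of lengths $\ell_i\le\ell:=2T/m$. Label $2C$ files as $(j,\pm)$, with $j\in[C]$.

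For $y\in\mathbb R^{m\times C}$, draw the requests independently. In block $i$, file $(j,\pm)$ has probability $(1\pm\sin y_{ij})/(2C)$. Define
$$h(y)=\mathbb E_yH,\qquad X_{ij}=\frac1{2C}\sum_{t\in\text{block }i}\big[\Pr\nolimits_y((j,+)\in S_t)-\Pr\nolimits_y((j,-)\in S_t)\big],$$
and let $Z_{ij}=X_{ij}\cos y_{ij}$. These are trigonometric polynomials in $y$. We have $|X_{ij}|\le\ell_i/(2C)$, and $Z_{ij}$ does not depend on the parameters of later blocks.

**Step 1: $Z$ is close to a gradient.** By continuity, we may assume that no $\cos y_{ij}$ vanishes. Fix a direction $e$, and let $s_t$ be the derivative along $e$ of the log-probability of $f_t$. For $t$ in block $i$, we have $\mathbb Es_t=0$ and $\mathbb Es_t^2=\sum_je_{ij}^2/C$. Moreover,
$$\langle\nabla h,e\rangle=\sum_t\mathbb E[Hs_t].$$
In the $t$th term, the hits before time $t$ contribute zero. The hit at time $t$ contributes, after summing over $t$, exactly $\langle Z,e\rangle$.

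For the later hits, put $d_t=\mathbb E[H\mid\mathbf f,\delta_t=1]-\mathbb E[H\mid\mathbf f,\delta_t=0]$. Their conditional mean given $\mathbf f$ is $p\,d_t$ plus their conditional mean given $\mathbf f$ and $\delta_t=0$. The latter does not depend on $f_t$. Thus
$$\langle\nabla h-Z,e\rangle=p\sum_t\mathbb E[d_ts_t].$$
For each trace, Bessel's inequality for the orthogonal variables $\delta_t-p$ gives $p(1-p)\sum_td_t^2\le\sigma^2$. By Cauchy–Schwarz,
$$\|\nabla h-Z\|_2\le\sigma\sqrt{\frac{p\ell}{(1-p)C}}.\tag{8}$$

Each cache depends on the trace only through the observed requests. Their score for the coordinate $y_{ij}$ is $\sum_t\delta_ts_t$, whose second moment is at most $p\ell/C$. Another application of Cauchy–Schwarz gives
$$|\partial_{ij}Z_{ij}|\le\frac{\ell_i}{2C}\big(1+\sqrt{p\ell/C}\big).\tag{9}$$

**Step 2: a Gaussian prior.** Consider the antisymmetric $m\times m$ matrix $\Sigma=(\operatorname{sgn}(i-k))_{ik}$. Its eigenvectors are $(\omega^k)_k$ with $\omega^m=-1$, and its eigenvalues are $(\omega+1)/(\omega-1)$. The sum of its singular values is therefore
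$$\nu=\sum_{k=1}^m\Big|\cot\frac{(2k-1)\pi}{2m}\Big|\le2m\ln(2m).$$
Let $\Sigma=V_1\Lambda V_2^\top$ be a singular value decomposition. Put $a=8R/T\le1/16$ and $\alpha=\frac a{40}\sqrt{m/\nu}$. For each $j$, independently draw $g_j\sim\mathcal N(0,a^2)$ and $\mathbf w_j\sim\mathcal N(0,I_m)$. Set
$$\xi_{\cdot j}=\alpha V_2\Lambda^{1/2}\mathbf w_j,\qquad\zeta_{\cdot j}=\frac{a^2}\alpha V_1\Lambda^{1/2}\mathbf w_j,\qquad y_{ij}=g_j+\xi_{ij}.$$
Then
$$\mathbb E[\zeta_{ij}y_{kj}]=a^2\operatorname{sgn}(i-k),\qquad\mathbb E\|\xi_{\cdot j}\|_2^2=\frac{ma^2}{1600},\qquad\mathbb E\|\zeta\|_2^2=\frac{1600\,Ca^2\nu^2}m.$$

We apply Gaussian integration by parts twice. The Hessian of $h$ is symmetric and $\Sigma$ is antisymmetric, so $\mathbb E\langle\zeta,\nabla h\rangle=0$. Next, $g_j-\zeta_{ij}$ is uncorrelated with the other columns of $y$ and with $y_{kj}$ for $k<i$, while $Z_{ij}$ ignores later blocks. Hence $\mathbb E[(g_j-\zeta_{ij})Z_{ij}]=a^2\,\mathbb E\,\partial_{ij}Z_{ij}$.

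Together with (8) and (9), these identities give
$$\begin{aligned}\sum_{i,j}\mathbb E[g_jZ_{ij}]&=\mathbb E\langle\zeta,Z-\nabla h\rangle+a^2\sum_{i,j}\mathbb E\,\partial_{ij}Z_{ij}\\&\le80a\sigma\ln(2m)\sqrt{\frac{2pT}{1-p}}+4R\big(a+a\sqrt{p\ell/C}\big).\end{aligned}\tag{10}$$
Our choice of $m$ gives $a\sqrt{p\ell/C}\le1/16$, so the last term is at most $R/2$.

**Step 3: the policy must learn.** We have $h\le T/2+\sum_{i,j}X_{ij}\sin y_{ij}$. Comparing with the static cache $\{(j,\operatorname{sgn}g_j):j\in[C]\}$ gives
$$\sum_{i,j}X_{ij}\sin y_{ij}\ge\sum_{i,j}\frac{\ell_i}{2C}\operatorname{sgn}(g_j)\sin y_{ij}-R.$$
Both $|\sin y_{ij}-g_j|$ and $|\sin y_{ij}-g_j\cos y_{ij}|$ are at most $\tau_{ij}=|\xi_{ij}|(1+|g_j|)+|g_j|^3$. Hence
$$\sum_{i,j}g_jZ_{ij}\ge\sum_{i,j}\frac{\ell_i}{2C}(|g_j|-2\tau_{ij})-R.$$
Now $0.79a\le\mathbb E|g_j|\le1$, $\mathbb E|g_j|^3\le2a^3$, and $\sum_i\ell_i\mathbb E|\xi_{ij}|\le aT/20$. Since $g$ and $\xi$ are independent,
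$$\sum_{i,j}\mathbb E[g_jZ_{ij}]\ge\frac T2(0.59a-4a^3)-R\ge R.$$
Combining this with (10) and substituting $a=8R/T$ gives
$$\sigma\ge\frac{1}{1280\sqrt2\,\ln(2m)}\sqrt{\frac{(1-p)T}{p}},$$
which implies the theorem. ∎
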